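# A STIFFNESS INEQUALITY FOR FILTERED DESIGNS AND ITS APPLICATION TO THE FORCE INVERTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compliant mechanisms are often designed by maximizing the ratio between the mutual energy and the mean compliance. We ask how a density filter changes the growth of the optimal ratio as the stiffness contrast $\kappa$ between solid and void increases. We study the continuum model of a planar force inverter with solid pads at its ports and supports. Without a filter, the optimum is $\kappa^{1-o(1)}$. For a class of compactly supported filters that includes the usual density, dilation and erosion filters, it is at most $\kappa^{1/2+o(1)}$. Chains of levers approach the exponent $1/2$ as the filter radius decreases. If the radius is small and the geometric advantage must be at least a fixed number in $(0,1)$, the exponent is exactly $2/((2k+3)p+1)$, where $p$ is the SIMP parameter and $k$ is the order of vanishing of the kernel. The upper bounds for filtered designs follow from one inequality that is independent of the contrast.

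**Mathematical subject classification:** Primary: 74P15; Secondary: 74B05.

**Key words:** Topology optimization – Compliant mechanisms – Density filters – Korn's inequality – Scaling laws.

## 1. Introduction

In density based topology optimization, a structure is described by a function $\rho$ with values in $[\rho_{min},1]$. In the SIMP model of Bendsøe [1], stiffness is proportional to the $p$-th power of the density. The solid is therefore $\kappa=\rho_{min}^{-p}$ times stiffer than the void.

A compliant mechanism must move easily when actuated, and must also resist the reaction of a workpiece. Nishiwaki et al. [12] combine these goals by maximizing $M/C$, where $M$ is the mutual energy and $C$ is the compliance of the output port with the input port clamped. Gomes and Senne [7] solved this problem with several filters. For the force inverter, their Table 4 reports ratios above $4\times10^6$ without a filter, and ratios of absolute value below $0.15$ with the density, dilation and erosion filters. They also remark that some filters let hinges form. It is natural to ask how much of the unfiltered performance a filter really takes away.

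The qualitative picture is known. Yin and Ananthasuresh [17] explained that formulations of this kind favor rigid linkages with revolute joints. Sigmund [14] and Wang, Lazarov and Sigmund [15] showed that hinges can survive filtering, and remedies are still being developed (e.g. [16]). Without a length scale, fine structures can be stiff in some modes and soft in others [5, 11]. The existence and approximation results for filtered problems in [3, 13] concern compliance minimization at a fixed contrast. To our knowledge, the growth of the optimal value of a filtered mechanism problem has not been determined.

In this paper, we study this growth for a planar continuum force inverter with solid pads. Suppose that the filter kernel is supported on a disc of radius $r$ and vanishes to order $k$ at its edge. Put $\gamma=(2k+3)p$ and $q=(\gamma+1)/(\gamma-1)$, and let $G$ be the compliance of the input port. We prove that, for each $\varepsilon>0$, every design with $M>0$ satisfies

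$$M^2\le \mathrm{const}\cdot G\,C^{\,q+\varepsilon},$$

with a constant independent of the design and of $\rho_{min}$. For small $r$, the exponent $q$ cannot be lowered.

It follows that the filter reduces the growth exponent of $M/C$ from $1$ to at most $1/2$. The value $1/2$ is attained for all small $r$ if $\gamma=3$, and in the limit $r\to0$ for every $\gamma$. For $\gamma>3$ and small $r$, we also show that the objective rewards a degenerate kind of mechanism: in every nearly optimal design, the output displacement is a vanishing fraction of the input displacement.

Section 2 states the problem. Section 3 proves the inequality, and Section 4 constructs designs that show its sharpness. The growth laws are derived in Section 5. Section 6 discusses what remains open.

## 2. Problem formulation

The design domain is $\Omega=(0,10)\times(-5,5)$. The input port, the output port and the supports are

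$$\Gamma_a=\{0\}\times[-1,1],\qquad \Gamma_b=\{10\}\times[-1,1],\qquad \Gamma_0=\{0\}\times\{4\le|x_2|\le5\}.$$

The *pads* $P_a$, $P_b$, $P_0$ consist of the rectangles of depth 1 in $\Omega$ based on these segments. Their total area is 6.

Fix $p\ge1$ and $V>6$. A *design* is a measurable function $\rho:\Omega\to[\rho_{min},1]$, equal to 1 on the pads, whose physical density $\phi$ satisfies $\int_\Omega\phi\le V$. Without a filter, $\phi=\rho$.

Let $\mathbf D$ be a constant positive definite elasticity tensor, and let $e(u)$ be the symmetric gradient of $u$. On $U=\{u\in H^1(\Omega;\mathbb R^2):u=0\text{ on }\Gamma_0\}$, define

$$a(u,v)=\int_\Omega\phi^p\,\mathbf De(u):e(v),\qquad f_a(u)=\frac12\int_{\Gamma_a}u_1,\qquad f_b(u)=-\frac12\int_{\Gamma_b}u_1 .$$

Note that $f_b(R)=-f_a(R)$ for every infinitesimal rigid motion $R$. Let $u_a\in U$ solve $a(u_a,v)=f_a(v)$ for all $v\in U$, and set

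$$M=f_b(u_a),\qquad G=f_a(u_a),\qquad C=\sup\left\{\frac{f_b(v)^2}{a(v,v)}:\ 0\ne v\in U,\ v=0\text{ on }\Gamma_a\right\}.$$

The problem of Nishiwaki et al. is to maximize $J=M/C$. We write $J^*$ for the supremum of $J$ over all designs, and call $M/G$ the *geometric advantage*.

**2.1. Filters.** We need only one property of the filter.

**Hypothesis H1.** There are $r\in(0,1]$, $k\ge0$ and $\Lambda\ge1$ such that, for every $\rho:\Omega\to[0,1]$ and $x\in\Omega$,

$$\Lambda^{-1}m(x)\le\phi(x)\le\min\{1,\Lambda m(x)\},\qquad m(x)=\int_{\Omega\cap B(x,r)}(r-|x-y|)^k\rho(y)\,dy .$$

The truncated Gaussian filter of Bruns and Tortorelli [4] satisfies H1 with $k=0$, and the cone filter satisfies it with $k=1$. For a fixed parameter $\beta>0$, the dilation and erosion filters of [14] also satisfy H1 with $k=0$. Indeed, if $\bar\rho$ is the mean of $\rho$ over $\Omega\cap B(x,r)$, convexity of the exponential gives

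$$\frac{1-e^{-\beta}}{\beta}\,\bar\rho\le\phi_{erosion}\le\bar\rho\le\phi_{dilation}\le\frac{e^\beta-1}{\beta}\,\bar\rho .$$

Under H1, we put

$$\gamma=(2k+3)p\ge3,\qquad q=\frac{\gamma+1}{\gamma-1}\in(1,2],\qquad E(u)=\int_\Omega m^p|e(u)|^2 .$$

The symbols $\lesssim$, $\gtrsim$ and $\approx$ denote inequalities up to positive constants. These may depend on $p$, $\mathbf D$, $V$, the filter and the auxiliary parameters $\varepsilon,\delta,\nu,n$, but never on the design or on $\rho_{min}$. Thus $a(u,u)\approx E(u)$ and $G\approx E(u_a)$. With or without a filter, Korn's inequality gives

$$1\lesssim C\lesssim\kappa,\qquad G\lesssim\kappa,\qquad |M|\lesssim\kappa. \tag{1}$$

**2.2. A classical inequality.** Let $D\subset\mathbb R^2$ be a bounded domain that is star-shaped with respect to every point of a disc $B\subset D$, and let $2\le\nu<\infty$. The Korn inequality of Kondrat'ev and Oleinik [9] and the Sobolev inequality for such domains [10] give

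$$\|\nabla v\|_{L^2(D)}+\|v\|_{L^\nu(D)}\le c\left(\|e(v)\|_{L^2(D)}+\|v\|_{H^1(B)}\right) \tag{2}$$

for all $v\in H^1(D;\mathbb R^2)$. The constant depends only on $\nu$, the radius of $B$ and an upper bound for the diameter of $D$.

## 3. A stiffness inequality

Throughout this section we assume H1. The following example guides the proof. If two filtered solids overlap in a lens of length $\ell$ and thickness $\ell^2$, the joint has stiffness of order $\ell^{\gamma-1}$ in translation and $\ell^{\gamma+1}$ in rotation.

We show that no design has an essentially better joint. If two parts can undergo some unit relative rigid motion with energy $\ell^{\gamma+1}$, then they can be translated apart with energy close to $\ell^{\gamma-1}$.

We fix $\delta\in(0,1/2)$ and let $\ell$ be a sufficiently small negative power of 2. Constants do not depend on $\ell$. We write $T(t)=\min\{1,\max\{0,t\}\}$.

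**3.1. Each cell moves almost rigidly.** Divide $\Omega$ into $N$ equal square cells $Q_i$, with centers $y_i$ and diameter $\eta$, so that the pads are unions of cells. We fix $\eta$ with $\eta/r$ below a small absolute constant. Changing $m$ by a bounded factor, we may replace its kernel by

$$\omega(x)=\min\left\{1,\frac{r^2-|x|^2}{r\eta}\right\}^k\ \text{ if }|x|<r,\qquad \omega(x)=0\ \text{ otherwise}.$$

For $x\in\mathbb R^2$, let

$$m_i(x)=\int_{Q_i}\omega(x-y)\rho(y)\,dy,\qquad \mu_i=\int_{Q_i}\rho .$$

Then $m=\sum m_i$ and $m^p\approx\sum m_i^p$. Each $m_i$ is continuous and at most $\mu_i$. It equals $\mu_i$ on $B(y_i,r-2\eta)$ and vanishes outside $B(y_i,r+\eta)$. Cells $i$ and $j$, possibly equal, are *neighbors* if $|y_i-y_j|\le2r-6\eta$.

Given $u\in H^1(\Omega;\mathbb R^2)$, let $R_i$ be the rigid motion closest to $u$ in $L^2(Q_i)$. We fix a norm $|\cdot|$ on the space of rigid motions.

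To handle the boundary, let $\Omega'$ be the $3\times3$ block of copies of $\Omega$ centered at $\Omega$. Let $\pi:\Omega'\to\overline\Omega$ fold the copies onto $\overline\Omega$ by reflections. Since $|\pi x-y|\le|x-y|$ for $y\in\Omega$, we have $m_i(x)\le m_i(\pi x)$. For a weight $w$, define

$$\|v\|_w^2=\sup_{z\in\mathbb R^2}\int_{\Omega'}w\left(|\nabla v|^2+\frac{|v|^2}{(\ell+|x-z|)^2}\right)dx .$$

The next proof integrates (2) over level sets, a device used for weighted Poincaré inequalities in [6].

**Lemma 3.1.** *If $i$ and $j$ are neighbors and $\mu_j\le\mu_i$, then*

$$\mu_j^p\,|R_i-R_j|^2\lesssim E(u)\qquad\text{and}\qquad \|(u-R_i)\circ\pi\|^2_{m_j^p}\lesssim\ell^{-\delta}E(u).$$

*Proof.* For $0<t<\mu_i$, the set $D_t=\Omega\cap\{m_i>t\}$ is star-shaped with respect to every point of $Q_i$. Indeed, if $x'$ lies between $x$ and a point of $Q_i$, then $|x'-y|\le\max\{|x-y|,\eta\}$ for all $y\in Q_i$, so $m_i(x')\ge m_i(x)$.

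Apply (2) to $u-R_i$ with $\nu=4/\delta$. Using Korn's inequality on $Q_i$ and Hölder's inequality, we obtain, for every $z$,

$$\int_{D_t}|\nabla(u-R_i)|^2+\frac{|u-R_i|^2}{(\ell+|x-z|)^2}\lesssim\ell^{-\delta}\int_{D_t}|e(u)|^2 .$$

Multiply by $pt^{p-1}$ and integrate in $t$. Since $\pi$ is an isometry on each copy of $\Omega$, and $m_i\le m_i\circ\pi$, this proves the second assertion for $j=i$. The same argument gives $\int_\Omega m_i^p|u-R_i|^2\lesssim E(u)$.

For neighbors, $m_i=\mu_i$ and $m_j=\mu_j$ on the disc of radius $\eta$ centered at $(y_i+y_j)/2$. At least a quarter of this disc lies in $\Omega$, which gives the first assertion. The second follows by writing $u-R_i=(u-R_j)+(R_j-R_i)$. □

**3.2. A narrow gap cannot widen on both sides.** Choose orthonormal coordinates with origin in $\Omega$. Let $I_-$ and $I_+$ be nonempty sets of cells whose centers lie within $r/10$ of $-re_1$ and $re_1$, respectively. Put

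$$m_\pm=\sum_{i\in I_\pm}m_i,\qquad \mu_\pm=\sum_{i\in I_\pm}\mu_i,\qquad S=\{|x_1|\le r/4,\ |x_2|\le r/10\}\subset\Omega'.$$

For $x\in S$ and $y$ in a cell of $I_-$, we have $x_1-y_1>|x_2-y_2|$. Hence, in $S$, the function $m_-$ is nonincreasing along every direction $(1,\alpha)$ with $|\alpha|\le1$. Likewise, $m_+$ is nondecreasing along these directions. On the part $x_1\le-r/5$ of $S$ we have $m_-=\mu_-$ and $m_+=0$, and the mirror statement holds for $x_1\ge r/5$.

For $0<t\le\min\mu_\pm$ and $|s|\le r/10$, define, within $S$,

$$\xi_t^-(s)=\max\{x_1:m_-(x_1,s)\ge t\},\qquad \xi_t^+(s)=\min\{x_1:m_+(x_1,s)\ge t\}.$$

These functions of $s$ are 1-Lipschitz and take values in $[-r/5,r/5]$. The *gap* $\Delta_t=\xi_t^+-\xi_t^-$ is nondecreasing in $t$ and may be negative. On the line $x_2=s$, the set where $\max\{m_-,m_+\}<t$ is the interval $(\xi_t^-,\xi_t^+)$, which is empty if $\Delta_t(s)\le0$.

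The exponent $2k+3$ comes from the next lemma.

**Lemma 3.2.** *Let $\theta=2^{-k-2}$. There is a constant $c_1$ such that, whenever $\sigma>0$, $|s|+\sigma\le r/10$ and $c_1\sigma^{2k+3}\le t\le\min\mu_\pm$,*

$$\Delta_{\theta t}(s+\sigma)+\Delta_{\theta t}(s-\sigma)\le2\Delta_t(s)-4\sigma^2 .$$

*Proof.* Write the two points $x^\pm=(\xi^-_{\theta t}(s\pm\sigma),s\pm\sigma)$ as $\bar x\pm z$. Then $\sigma\le|z|\le\sqrt2\sigma$ and $m_-(x^\pm)=\theta t$. Let $x'=\bar x-\sigma^2e_1\in S$.

Fix $y$ in a cell of $I_-$, and put $F(x)=r^2-|x-y|^2$. Since $|y-\bar x|\le2$, expanding the squares gives

$$F(x')+2|(y-\bar x)\cdot z|\le\max_\pm F(x^\pm)+6\sigma^2 .$$

If $F(x')\le0$ or $F(x')\le2\max_\pm F(x^\pm)$, then $\omega(x'-y)\le2^k\max_\pm\omega(x^\pm-y)$. Otherwise,

$$0<F(x')\le12\sigma^2\qquad\text{and}\qquad|(y-\bar x)\cdot z|\le3\sigma^2 .$$

These exceptional points $y$ lie in an annulus of width $O(\sigma^2)$ centered at $x'$, and within $4\sigma$ of a line through $x'$. They occupy an area $O(\sigma^3)$, and they satisfy $\omega(x'-y)\lesssim\sigma^{2k}$. As $\rho\le1$, we get

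$$m_-(x')\le2^{k+1}\theta t+O(\sigma^{2k+3})<t$$

if $c_1$ is large. Therefore $x'_1>\xi_t^-(s)$, that is,

$$\xi^-_{\theta t}(s+\sigma)+\xi^-_{\theta t}(s-\sigma)>2\xi^-_t(s)+2\sigma^2 .$$

Combining this with the mirror inequality for $\xi^+$ proves the lemma. □

We now consider the scales and levels

$$\mathcal H=\{\ell^2,2\ell^2,4\ell^2,\dots,\ell\},\qquad K=\ell^{\gamma-2-2\delta},\qquad t_h=(Kh)^{1/p}\quad(h\in\mathcal H).$$

Let $L\approx\log(1/\ell)$ be the number of elements of $\mathcal H$.

**Lemma 3.3.** *Suppose that $\min\mu_\pm\ge t_\ell$, and that $v_\pm\in H^1(\Omega';\mathbb R^2)$ satisfy*

$$\|v_\pm\|^2_{m_\pm^p}\lesssim\ell^{\gamma+1-\delta},\qquad |v_-(x)-v_+(x)|\gtrsim\operatorname{dist}(x,Z),$$

*where $Z$ is a nonempty set of at most nine points. If $\ell$ is small enough, then for each $|s|\le r/20$ there is $h\in\mathcal H$ with $\Delta_{t_h}(s)\ge h$.*

*Proof.* Suppose that $\Delta_{t_h}(s_0)<h$ for all $h\in\mathcal H$. We first find many lines on which all the gaps are narrow.

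Since $t_h\ge\ell^{2k+3-2\delta/p}$, Lemma 3.2 applies to every $\sigma\in[\ell,2\ell]$. It gives

$$\Delta_{\theta t_h}(s_0+\sigma)+\Delta_{\theta t_h}(s_0-\sigma)<2h-4\ell^2 .$$

The right-hand side is negative for $h=\ell^2$. Take the largest $h$ for which one of the two terms is nonpositive, and let $s\in\{s_0-\sigma,s_0+\sigma\}$ correspond to that term. For smaller $h$, the gap at $s$ is nonpositive by monotonicity. For larger $h$, both terms are positive, so both are below $2h$. Hence

$$\Delta_{\theta t_{\ell^2}}(s)\le0\qquad\text{and}\qquad\Delta_{\theta t_h}(s)\le2h\quad\text{for all }h\in\mathcal H. \tag{3}$$

Thus the closed set of $s$ satisfying $|s-s_0|\le2\ell$ and (3) has measure at least $\ell$.

Let $\xi(s)=\max\{x_1:m_-(x_1,s)\ge m_+(x_1,s)\}$, which is also 1-Lipschitz. The weight $w=\max\{m_-,m_+\}^p$ equals $m_-^p$ to the left of $\xi(s)$ and $m_+^p$ to the right, and it is smallest at $\xi(s)$.

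On a line satisfying (3), we have $w\gtrsim K\ell^2$ everywhere. Moreover, $w\gtrsim Kh$ outside an interval of length at most $2h$ that contains $\xi(s)$. Consequently,

$$\int_{|x_1-\xi(s)|\le3\ell}\frac{dx_1}{w}\lesssim\frac LK,\qquad\text{and}\qquad w\gtrsim K\ell\ \text{ for }|x_1-\xi(s)|\ge2\ell .$$

Compare $v_\pm(\xi(s),s)$ with the mean of $v_\pm$ over $2\ell\le\pm(x_1-\xi(s))\le3\ell$. For almost every such line, the Cauchy–Schwarz inequality gives

$$|v_\pm(\xi(s),s)|^2\lesssim\frac LK\int_{|x_1-\xi(s)|\le3\ell}m_\pm^p\left(|\nabla v_\pm|^2+\ell^{-2}|v_\pm|^2\right)dx_1 .$$

All these segments lie within $7\ell$ of $(\xi(s_0),s_0)$. Discard the lines that pass within $\ell/36$ of $Z$. The remaining values of $s$ have measure at least $\ell/2$, and $|v_--v_+|\gtrsim\ell$ on the corresponding lines. Integrating over them, we obtain

$$\ell^3\lesssim\frac LK\,\ell^{\gamma+1-\delta}=L\,\ell^{3+\delta},$$

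which is false for small $\ell$. □

**3.3. A flexible joint can be cut cheaply.** Lemma 3.3 provides a wide gap on each line, but its scale depends on the line. We now combine these gaps into a single transition layer.

**Lemma 3.4.** *Under the assumptions of Lemma 3.3, there is a Lipschitz function $\chi_0$ from $S'=S\cap\{|x_2|\le r/20\}$ to $[0,1]$ such that $\chi_0=0$ where $m_-\ge t_\ell$, $\chi_0=1$ where $m_+\ge t_\ell$, and*

$$\int_{B\cap S'}(m_-^p+m_+^p+K\ell^2)\,|\nabla\chi_0|^2\lesssim LK\ell$$

*for every disc $B$ of radius $2\ell$.*

*Proof.* For $h\in\mathcal H$, define

$$\lambda_h=T\!\left(\frac{2\Delta_{t_h}(x_2)}h-1\right),\qquad \alpha_h=\lambda_h\prod_{h'>h}(1-\lambda_{h'}),\qquad \psi_h=T\!\left(\frac{2(x_1-\xi^-_{t_h}(x_2))}h\right).$$

These functions have Lipschitz constants $O(1/h)$. By Lemma 3.3, some $\lambda_h$ equals 1 on each line, so $\sum\alpha_h=1$. Set

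$$\chi_0=\sum_h\alpha_h\psi_h,\qquad\text{so that}\qquad1-\chi_0=\sum_h\alpha_h(1-\psi_h). \tag{4}$$

The term $\alpha_h\psi_h$ vanishes where $m_-\ge t_h$. The term $\alpha_h(1-\psi_h)$ vanishes where $m_+\ge t_h$, because $\alpha_h>0$ implies $\Delta_{t_h}>h/2$. This gives the stated values of $\chi_0$. It remains to estimate the integral where $\max\{m_-,m_+\}<t_\ell$.

At such a point $x$, let $h_1$ be the largest $h$ with $\lambda_h=1$. Let $h(x)$ be the smallest $h\ge h_1$ with $\max\{m_-(x),m_+(x)\}<t_h$. In at least one of the sums (4), all the terms with $h<h(x)$ vanish at $x$. The gradient of a Lipschitz function is zero almost everywhere on its zero set, so $|\nabla\chi_0(x)|\lesssim1/h(x)$ almost everywhere. The weight at $x$ is $O(Kh(x))$.

On each line, the set $B\cap\{h(x)=h\}$ has length $O(h)$. This is clear for $h=\ell$. For $h_1\le h<\ell$, it follows from $\Delta_{t_h}\le\Delta_{t_{2h}}<2h$. Each $h$ therefore contributes $O(K)$ per line. Summing over $h$ and integrating in $x_2$ finishes the proof. □

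**Lemma 3.5.** *Let $\mathcal A$ be a set of cells. Suppose that $E(u)\le\ell^{\gamma+1}$, and that $|R_i-R_j|\ge1$ whenever $i\notin\mathcal A$ and $j\in\mathcal A$. If $\ell$ is small enough, there is $\chi\in H^1(\Omega)$ such that*

$$\int_\Omega\Big[m^p|\nabla\chi|^2+\sum_{i\notin\mathcal A}m_i^p\chi^2+\sum_{i\in\mathcal A}m_i^p(1-\chi)^2\Big]\lesssim\ell^{\gamma-1-3\delta}. \tag{5}$$

*Proof.* It suffices to construct such a function $\chi^{(j)}$ on each set $W=\Omega\cap B(y_j,\eta)$. Indeed, take a fixed smooth partition of unity $\{\zeta_j\}$ subordinate to these discs, and put $\chi=\sum\zeta_j\chi^{(j)}$. For any constant $c$,

$$\nabla\chi=\sum\zeta_j\nabla\chi^{(j)}+\sum(\chi^{(j)}-c)\nabla\zeta_j .$$

Using $c=0$ for the weights $m_i^p$ with $i\notin\mathcal A$, and $c=1$ for the others, we recover (5).

*Reduction to two opposite groups.* Fix $W$ and take the center of its disc as the origin. Call a cell *active* if $|y_i|\le r+2\eta$. Only active cells contribute to $m$ on $W$.

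If all active cells in $\mathcal A$ have $\mu_i<t_\ell$, the choice $\chi=0$ costs $O(K\ell)$, which is enough. If all active cells outside $\mathcal A$ have $\mu_i<t_\ell$, take $\chi=1$.

Otherwise, let $i_-$ and $i_+$ be active cells of largest mass outside and inside $\mathcal A$, respectively. Then $\mu_{i_\pm}^p\ge K\ell\ge\ell^{-2}E(u)$. By Lemma 3.1, they are not neighbors. Take $e_1$ in the direction of $y_{i_+}-y_{i_-}$. The parallelogram identity shows that $y_{i_\pm}$ lies within an absolute multiple of $\sqrt{r\eta}$ of $\pm re_1$.

Let $I_\pm$ consist of the active cells with centers within $r/10$ of $\pm re_1$. Let $I_0$ consist of the other active cells, and put $m_0=\sum_{I_0}m_i$. For $i\in I_0$, the same identity gives

$$|y_i\pm re_1|^2\le2(r+2\eta)^2+2r^2-r^2/100 .$$

Since $\eta/r$ is small, cells of $I_0$ are neighbors of both $i_-$ and $i_+$. Cells of $I_\pm$ are neighbors of $i_\pm$.

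By Lemma 3.1, every cell in $I_0$, $I_-\cap\mathcal A$ or $I_+\setminus\mathcal A$ has $\mu_i^p\lesssim\ell^{\gamma+1}$. Hence, on $W$,

$$m_0^p\lesssim\ell^{\gamma+1},\qquad\sum_{i\notin\mathcal A}m_i^p\lesssim m_-^p+\ell^{\gamma+1},\qquad\sum_{i\in\mathcal A}m_i^p\lesssim m_+^p+\ell^{\gamma+1}. \tag{6}$$

It also follows that $i_-$ has the largest mass in $I_-\cup I_0$, and $i_+$ has the largest mass in $I_+$. With $v_\pm=(u-R_{i_\pm})\circ\pi$, Lemma 3.1 now gives

$$\|v_-\|^2_{m_-^p+m_0^p}+\|v_+\|^2_{m_+^p}\lesssim\ell^{\gamma+1-\delta}. \tag{7}$$

*Construction of the function.* Put $R'=R_{i_+}-R_{i_-}$ and $R=v_--v_+=R'\circ\pi$. Let $z_0$ minimize $|R'(x)|$ over $\overline\Omega$. For $x\in\overline\Omega$,

$$|R'(x)|\ge\max\left\{|R'(z_0)|,\tfrac12|R'(x)-R'(z_0)|\right\}\gtrsim|R'|\,|x-z_0| .$$

Let $Z$ consist of the images of $z_0$ in the nine copies of $\overline\Omega$, and put $d=\operatorname{dist}(x,Z)$. Then $|R(x)|\gtrsim|R'|\,d$ and $|\nabla R|\lesssim|R'|$, where $|R'|\ge1$. In particular, Lemmas 3.3 and 3.4 apply.

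Away from $Z$, the displacement itself separates the two groups. Define

$$\chi_1=T\!\left(\frac{v_-\cdot R}{|R|^2}\right)=T\!\left(1+\frac{v_+\cdot R}{|R|^2}\right).$$

We have $\chi_1\lesssim|v_-|/d$ and $1-\chi_1\lesssim|v_+|/d$. For either sign, we also have $|\nabla\chi_1|\lesssim|\nabla v_\pm|/d+|v_\pm|/d^2$. Write

$$\mathcal I(\chi)=m^p|\nabla\chi|^2+\ell^{-2}\left(m_-^p\chi^2+m_+^p(1-\chi)^2\right).$$

From (6), (7) and Lemma 3.4, we obtain

$$\int_{W\cap\{d>\ell\}}\mathcal I(\chi_1)\lesssim\ell^{\gamma-1-\delta},\qquad\int_{W\cap\{d<2\ell\}}\mathcal I(\chi_0)\lesssim LK\ell .$$

Finally, set $\chi=\zeta\chi_1+(1-\zeta)\chi_0$, with $\zeta=T(d/\ell-1)$. The extra gradient term is supported where $\ell\le d\le2\ell$, a set of area $O(\ell^2)$. There,

$$\ell^{-2}m^p|\chi_1-\chi_0|^2\lesssim\mathcal I(\chi_0)+\mathcal I(\chi_1)+\ell^{-2}m_0^p .$$

So $\int_W\mathcal I(\chi)\lesssim LK\ell\lesssim\ell^{\gamma-1-3\delta}$. Together with (6), this proves (5) on $W$. □

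**Theorem 3.6.** *Suppose that H1 holds, and let $\varepsilon>0$. Then every design with $M>0$ satisfies*

$$M^2\lesssim G\,C^{\,q+\varepsilon}.$$

*Proof.* Take $u=u_a$ and write $E=E(u)\approx G$. Let $R_a$ and $R_b$ be the rigid motions of one cell of $P_a$ and one cell of $P_b$.

Since $m\gtrsim1$ on the pads, Korn's inequality shows that $u$ is within $O(\sqrt E)$ of $R_a$, $R_b$ and $0$ in $H^1(P_a)$, $H^1(P_b)$ and $H^1(P_0)$, respectively. The same is true of the rigid motions of all cells in these pads. Using the trace inequality and $f_b(R_a)=-f_a(R_a)$, we get

$$M\lesssim|R_b|+\sqrt E\qquad\text{and}\qquad M\le M+G\lesssim|R_b-R_a|+\sqrt E .$$

As $C\gtrsim1$, it is enough to prove that

$$\min\{|R_b|,|R_b-R_a|\}^2\lesssim E\,C^{\,q+\varepsilon}. \tag{8}$$

This inequality is homogeneous in $u$, so we rescale $u$ to make the minimum equal to $N+1$. We may assume that $E$ is small. Choose $\ell$ with $(\ell/2)^{\gamma+1}<E\le\ell^{\gamma+1}$.

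Join two cells when their rigid motions differ by less than 1. Let $\mathcal A$ be the connected component of this graph that contains the cells of $P_b$. Every $i\in\mathcal A$ has $|R_i-R_b|<N$, so $\mathcal A$ contains no cell of $P_a\cup P_0$. Let $\chi$ be given by Lemma 3.5.

Take a fixed Lipschitz function $\zeta$ that vanishes on $\Gamma_0\cup\Gamma_a$ and equals 1 at distance at least $r/2$ from this set. Where $\nabla\zeta\ne0$, we have $\sum_{i\notin\mathcal A}m_i^p\gtrsim1$. By (5), the horizontal field $v=(\zeta\chi,0)$ therefore has $E(v)\lesssim\ell^{\gamma-1-3\delta}$.

Estimate (5) also shows that $1-\chi$ is small in $H^1(P_b)$, so $|f_b(v)|\ge1/2$. Hence $C\gtrsim\ell^{-(\gamma-1-3\delta)}$, or

$$E\,C^{(\gamma+1)/(\gamma-1-3\delta)}\gtrsim1 .$$

For $\delta$ small enough, this is (8). □

## 4. A chain of levers

We now construct designs that nearly attain the bound. They are chains of levers whose joints become stiffer as the transmitted force increases. The estimates for a single joint are in the spirit of the classical analysis of narrow gaps and necks [2, 8].

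**4.1. Description of the design.** Assume H1. Let $n\ge3$ be odd, with $nr\le c_0$, where $c_0\in(0,1/20]$ is a constant that depends only on $V$. Let $\lambda_0$ be a small constant, and suppose that $\kappa$ is large. Choose $\lambda$ such that

$$\ell_1:=\kappa^{-1/(\gamma+1)}\le\lambda\le\lambda_0 .$$

For $j=1,\dots,n$, define

$$\tau_j=(\ell_1/\lambda)^{q^{1-j}}\in(0,1],\qquad\ell_j=\lambda\tau_j,\qquad g_j=\tau_1\cdots\tau_j,$$

and put $g_0=1$, $\ell_0=\ell_1$. Since $\tau_{j+1}^{\gamma+1}=\tau_j^{\gamma-1}$, induction gives

$$\ell_j^{\gamma+1}g_{j-1}^2=\frac1\kappa,\qquad\ell_j^{\gamma-1}g_j^2=\frac1{\kappa\lambda^2},\qquad j=1,\dots,n. \tag{9}$$

Constants in this section do not depend on $\lambda$.

Let $d=1/(2n)$ and $X_j=3+(8j-4)d$. Put $Y_0=Y_n=0$ and $Y_j=(-1)^j$ for $0<j<n$. The *joints* of lever $j$ are

$$A_j=(X_j-3d,\,Y_{j-1}),\qquad O_j=(X_j,\,H_j),\qquad B_j=(X_j+3d,\,Y_j),$$

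where $H_j=(Y_j+\tau_jY_{j-1})/(1+\tau_j)$. We assign the *size* $\ell_{j-1}$ to $A_j$, and the size $\ell_j$ to $O_j$ and $B_j$. The parts of the mechanism have the following skeletons.

- *Lever $j$* has the top bar $[X_j-2d,X_j+2d]\times\{2\}$. Three vertical legs descend from it, at abscissas $X_j-2d$, $X_j-d$ and $X_j+2d$, to the heights $Y_{j-1}$, $H_j$ and $Y_j$. Horizontal segments of length $d$ join their ends to $A_j$, $O_j$ and $B_j$.
- *Link $j$*, for $0\le j\le n$, is the horizontal segment from $B_j$ to $A_{j+1}$. Here $B_0=(1/2,0)$ and $A_{n+1}=(19/2,0)$ are not joints.
- *The ground* has the bar $[1/2,7]\times\{-9/2\}$. For each $j$, a post rises from it at abscissa $X_j+d$ to the height $H_j$, and a horizontal segment joins its top to $O_j$.

At each joint, two horizontal segments meet end to end. All other pairs of segments from different skeletons are at least $d\ge10r$ apart.

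At a joint of size $\ell$, shorten both segments by $2r-\ell^2$. The *solid* of a part is the $r$-neighborhood of its shortened skeleton. We add $P_a$, $P_b$ and $P_0$ to the solids of link 0, link $n$ and the ground, respectively. The *body* of a part is the $r$-neighborhood of its solid in $\Omega$.

Set $\rho=1$ on the solids and $\rho=\rho_{min}$ elsewhere. Outside the bodies, $\phi\lesssim\rho_{min}$. The area of the bodies is at most 6 plus an absolute multiple of $nr$. Thus the volume constraint holds if $c_0$ is small and $\kappa$ is large.

In coordinates centered at a joint of size $\ell$, the two bodies end in arcs of radius $2r$ centered at $\pm(2r-\ell^2)e_1$. Near the joint, they are contained in the sets

$$\{\pm x_1\ge x_2^2/(4r)-\ell^2\}. \tag{10}$$

Let $\varrho(x)$ be the positive part of $r-\operatorname{dist}(x,\text{solids})$. Near the joint,

$$\varrho^{\,k+3/2}\lesssim m\lesssim\rho_{min}+\varrho^{\,k+3/2}. \tag{11}$$

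This is clear on the solids. Off them, $B(x,r)$ meets each solid inside a circular cap of height $\varrho$, of area $O(\varrho^{3/2})$, where the kernel is $O(\varrho^k)$. The nearest solid contains a lens of area $\gtrsim\varrho^{3/2}$ where the kernel is $\gtrsim\varrho^k$.

**4.2. The chain moves easily.**

**Lemma 4.1.** *The design satisfies $G\gtrsim\kappa$.*

*Proof.* We assign a rigid motion to each part. The ground stays fixed. Lever $j$ rotates about $O_j$, with horizontal displacement $(-1)^{j-1}g_{j-1}$ at height $Y_{j-1}$. By the choice of $H_j$, its horizontal displacement at height $Y_j$ is $(-1)^jg_j$. Its rotation is at most $2g_{j-1}$ in magnitude, because $|Y_{j-1}-H_j|\ge1/2$.

The two ends of each interior link receive the same horizontal displacement, so one rigid motion matches both. Links 0 and $n$ translate with their joints. At a joint of size $\ell_j$, $j\ge1$, the relative motion is then a rotation of order at most $g_{j-1}$ about the joint. The joint $A_1$ is treated as one of size $\ell_1$.

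Center the coordinates at such a joint, and let $R^\pm$ be the motions on its two sides. In the square $|x_1|,|x_2|\le r$, define

$$u=R^-+T\!\left(\frac12+\frac{x_1}{2b}\right)(R^+-R^-),\qquad b=\ell_j^2+\frac{x_2^2}{8r}.$$

The strain vanishes outside the layer $|x_1|<b$. In the layer, $|x|^2\lesssim b$, so $|e(u)|^2\lesssim g_{j-1}^2/b$.

By (10), the layer meets the bodies only where $|x_2|\lesssim\ell_j$. There, $\varrho\lesssim\ell_j^2$, and (11) gives $m^p\lesssim\kappa^{-1}+\ell_j^\gamma$. By (9), the energy in the square is at most a constant times

$$g_{j-1}^2\left(\kappa^{-1}+\ell_j^{\gamma+1}\right)\lesssim\kappa^{-1}.$$

Outside these squares, let $u$ equal the assigned rigid motion on each body. If $\lambda_0$ is small, (10) shows that different bodies are a fixed distance apart there. It also shows that they stay a fixed distance from the ends of the layers. These values, together with those on the boundaries of the squares, therefore have Lipschitz constant $O(1)$. Extend them to the rest of $\Omega$ with Lipschitz constant $O(1)$. The extension lies where $m^p\lesssim\kappa^{-1}$.

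We have obtained $u\in U$ with $f_a(u)=1$ and $E(u)\lesssim\kappa^{-1}$. The result follows from $G\ge f_a(u)^2/a(u,u)$. □

**4.3. The chain transmits forces.**

**Lemma 4.2.** *For every $u\in U$,*

$$|f_b(u)-g_nf_a(u)|^2\lesssim\ell_n^{1-\gamma}E(u).$$

*Proof.* Write $E=E(u)$. We have $m\gtrsim1$ on the solids. Each connected solid is a union of boundedly many convex sets, linked by overlaps that contain discs of radius $r$. By (2), $u$ is within $O(\sqrt E)$ of a rigid motion in $H^1$ of each solid. For the ground, we may take this motion to be zero.

Center the coordinates at a joint of size $\ell$, and let $R^\pm$ be the motions of its two solids. For $|x_2|\le\sqrt r\,\ell/2$ and $|x_1|\le2r$, we have $\varrho\gtrsim\ell^2+|x_1|$. By (11), $\int m^{-p}dx_1\lesssim\ell^{2-\gamma}$ on each of these segments. Hence

$$|u_1(2r,x_2)-u_1(-2r,x_2)|^2\lesssim\ell^{2-\gamma}\int_{-2r}^{2r}m^p|e(u)|^2dx_1 .$$

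Average over $x_2$. By the trace inequality, the mean of $|u-R^\pm|^2$ over the end points $x_1=\pm2r$ is $O(E/\ell)$. The mean of $R_1^\pm$ over those points is $R_1^\pm(0)$. Therefore

$$|R_1^+(0)-R_1^-(0)|^2\lesssim\ell^{1-\gamma}E. \tag{12}$$

Let $U_j$ be the horizontal component of the motion of link $j$ at height $Y_j$. The horizontal component of the motion of lever $j$ is an affine function $F$ of the height, so

$$F(Y_j)+\tau_jF(Y_{j-1})=(1+\tau_j)F(H_j).$$

Apply (12) at the three joints of the lever and divide by $g_j$. Using the second identity in (9), we get

$$\left|\frac{U_j}{g_j}+\frac{U_{j-1}}{g_{j-1}}\right|^2\lesssim\left(\frac{\ell_j^{1-\gamma}}{g_j^2}+\frac{\ell_{j-1}^{1-\gamma}}{g_{j-1}^2}\right)E\lesssim\frac{\ell_n^{1-\gamma}}{g_n^2}\,E .$$

Since $n$ is odd, an alternating sum gives $|U_n+g_nU_0|^2\lesssim\ell_n^{1-\gamma}E$. Finally, $f_a(u)=U_0+O(\sqrt E)$ and $f_b(u)=-U_n+O(\sqrt E)$. □

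**Theorem 4.3.** *Suppose that H1 holds, that $n$ is odd with $3\le n\le c_0/r$, and that $\kappa$ is large. Then the design above satisfies*

$$G\approx\kappa,\qquad C\lesssim\ell_n^{1-\gamma},\qquad\frac MG=g_n\,(1+O(\lambda)),\qquad J\gtrsim\frac{\sqrt\kappa}{\lambda}\,\ell_n^{(\gamma-1)/2}.$$

*Proof.* The estimate for $G$ follows from (1) and Lemma 4.1. Applying Lemma 4.2 to fields that vanish on $\Gamma_a$ gives the bound on $C$. Applying it to $u_a$, and using (9), gives

$$\left|\frac M{g_nG}-1\right|^2\lesssim\frac{\kappa\lambda^2}G\lesssim\lambda^2 .$$

For small $\lambda_0$, we conclude that $J\gtrsim\kappa g_n\ell_n^{\gamma-1}$. By (9), this is the last assertion. □

The choice $\lambda=\ell_1$ gives $g_n=1$, $M\approx G\approx\kappa$ and $C\lesssim\kappa^{1/q}$. Thus, for $r\le c_0/3$, the exponent $q$ in Theorem 3.6 cannot be replaced by a smaller number.

## 5. Growth of the optimal value

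We begin with the unfiltered problem.

**Theorem 5.1.** *Suppose that $\phi=\rho$, and let $\varepsilon>0$. Then, for large $\kappa$,*

$$\kappa^{1-\varepsilon}\lesssim J^*\lesssim\kappa .$$

*Proof.* The upper bound follows from (1). For the lower bound, use the geometry of Section 4 with $n=3$, $r=c_0/3$, all $\tau_j=1$, and all joints of size $\ell=1/\kappa$. This time, set $\rho=1$ on the bodies. The field constructed in Lemma 4.1 has energy $O(\kappa^{-1}+\ell)$, so $G\gtrsim\kappa$.

Fix $\nu>6$. By (2), any $u\in U$ is within $O(\sqrt{a(u,u)})$ of a rigid motion in $H^1$ and in $L^\nu$ of each body. Two adjacent bodies share a lens of area $\approx\ell^3$ that is symmetric about their joint. Averaging over the lens replaces (12) by

$$|R^+(0)-R^-(0)|^2\lesssim\kappa^{6/\nu}a(u,u).$$

The remainder of the proof of Lemma 4.2 gives $|f_b(u)-f_a(u)|^2\lesssim\kappa^{6/\nu}a(u,u)$. Hence $C\lesssim\kappa^{6/\nu}$ and $M\ge G-O(\kappa^{3/\nu}\sqrt G)\gtrsim\kappa$. It remains to take $\nu$ large. □

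**Theorem 5.2.** *Suppose that H1 holds, and let $\varepsilon>0$. The following statements hold for large $\kappa$.*

*(a) If $\gamma>3$, then $J^*\lesssim\kappa^{1/2}$. If $\gamma=3$, then $J^*\lesssim\kappa^{1/2+\varepsilon}$.*

*(b) If $n$ is odd and $3\le n\le c_0/r$, then $J^*\gtrsim\kappa^{(1-q^{-n})/2}$.*

*(c) Let $r\le c_0/3$ and fix $g\in(0,1)$. The supremum $J_g^*$ of $J$ over designs with $M/G\ge g$ satisfies, with constants that may depend on $g$,*

$$\kappa^{2/(\gamma+1)}\lesssim J_g^*\lesssim\kappa^{2/(\gamma+1)+\varepsilon}.$$

*In particular, $J^*=\kappa^{1/2+o(1)}$ if $\gamma=3$ and $r\le c_0/3$.*

*Proof.* Fix $q'>q$ and consider a design with $M>0$. Theorem 3.6 and (1) give

$$J\lesssim\sqrt\kappa\;C^{\,q'/2-1}. \tag{13}$$

If $\gamma>3$, choose $q'<2$ and use $C\gtrsim1$. If $\gamma=3$, choose $q'=2+2\varepsilon$ and use $C\lesssim\kappa$. This proves (a).

For (b), take $\lambda=\lambda_0$ in Theorem 4.3. Then $\ell_n^{\gamma-1}\approx\kappa^{-q^{-n}}$.

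For the lower bound in (c), take $\lambda=\ell_1$. Then $M/G\to1$ and $J\gtrsim\kappa^{1-1/q}=\kappa^{2/(\gamma+1)}$. Conversely, if $M\ge gG$, Theorem 3.6 gives $M\lesssim C^{q'}$. Hence $J\lesssim M^{1-1/q'}\lesssim\kappa^{1-1/q'}$, and we take $q'$ close to $q$. □

Table 1 lists the exponents for the usual choice $p=3$.

TABLE 1. Exponent of $\kappa$ for $p=3$

| Filter | $J^*$ | $J_g^*$ (small $r$) |
|---|---|---|
| None | $1$ | $1$ |
| Truncated Gaussian, dilation, erosion | at most $1/2$, tending to $1/2$ as $r\to0$ | $1/5$ |
| Cone | at most $1/2$, tending to $1/2$ as $r\to0$ | $1/8$ |

The unfiltered entry for $J_g^*$ holds because the designs of Theorem 5.1 have $M/G\to1$. With a filter, the two columns differ, and this restricts the behavior of every good design.

**Corollary 5.3.** *Suppose that H1 holds with $\gamma>3$, and let $\varepsilon>0$. If $r$ is small enough in terms of $\varepsilon$, $\gamma$ and $V$, and $\kappa$ is large, then every design with $J\ge J^*/2$ satisfies*

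$$M/G\lesssim\kappa^{-1/2+\varepsilon}.$$

*Proof.* Fix $q'\in(q,2)$. Theorem 5.2(b) and (13) imply $C\lesssim\kappa^{q^{-n}/(2-q')}$. By Theorem 3.6,

$$\frac MG\lesssim\frac{C^{q'}}M=\frac{C^{\,q'-1}}J\lesssim\kappa^{-1/2+c\,q^{-n}},\qquad c=\frac12+\frac{q'-1}{2-q'} .$$

Choose an odd $n\ge3$ with $c\,q^{-n}\le\varepsilon$, and require $r\le c_0/n$. □

## 6. Conclusions and future work

For the force inverter studied here, a filter satisfying H1 lowers the growth exponent of the optimal ratio from 1 to at most $1/2$. No smaller bound holds for all radii. When $\gamma>3$ and the radius is small, nearly optimal designs give up almost all of their output motion relative to the input. A lower bound on the geometric advantage excludes these designs, and the exponent then becomes $2/(\gamma+1)$.

We have not determined the exponent of $J^*$ at a fixed radius when $\gamma>3$. Theorem 5.2 places it between $1/2-e^{-c/r}$ and $1/2$ for small $r$, where $c>0$ depends on $\gamma$ and $V$. We also do not know whether $\varepsilon$ can be removed from Theorem 3.6.

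Our results concern the continuum problem. The joints of Section 4 shrink as $\kappa$ grows, so the estimates do not predict the values computed on the fixed meshes of [7]. A joint law in the contrast and the mesh size would be a useful extension, as would results for three dimensions and for the gripper.
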